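# The exact worst-case average dwell time of 2D discrete systems with planar switching patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the worst-case average dwell time of uncertain 2D Roesser systems with state delays when the mode may depend on both indices. Switches are counted along monotone lattice paths, with any finite chatter bound. The subsystems are only assumed to amplify the energy on anti-diagonals by at most $\mu\alpha^t$ in $t$ steps, where $0<\alpha<1<\alpha\mu$. The threshold is $1/\nu$, where $\nu\in(0,1-\mu^{-1/2})$ solves
$$2\mathcal H(\nu)+2\nu\ln(\sqrt\mu-1)=\delta,\qquad \delta=\ln(1/\alpha),$$
and $\mathcal H$ is the binary entropy. One pair of nonnegative $4\times4$ matrices is extremal. For fixed $\mu$ and $\delta\to0$, the threshold is asymptotic to $2\delta^{-1}\ln\delta^{-1}$, whereas any dwell time above $\delta^{-1}\ln\mu$ suffices for switching on $i+j$. For $\mu\le4$ the extremal pair is stable under every switching signal on $i+j$. Yet the infimum of the dwell times certified for it by functionals $V^h+V^v$, with constant decay rate and jump factor, equals the threshold. Sharp asymptotic sizes are also obtained for patterns made of strips or rectangles.

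**Keywords:** 2D discrete systems; switched systems; state delays; average dwell time; lower bounds

## 1. Introduction

The Roesser model [1] describes processes that propagate in two directions, such as image filters and repetitive operations. Switched 2D systems under arbitrary switching were studied by Benzaouia *et al.* [2]. Huang and Xiang [3] carried the average dwell time of Hespanha and Morse [4] over to Roesser systems with delays, uncertainties and actuator faults. They use one Lyapunov–Krasovskii functional $V_k^h+V_k^v$ per mode. If these functionals decay at rate $\beta$ and differ by at most a factor $\gamma$, then every average dwell time above $\ln\gamma/\ln(1/\beta)$ is stabilizing. The approach was continued for delay-dependent analysis [5], asynchronous switching [6], Fornasini–Marchesini models [7] and mode-dependent dwell times [8].

In these works the mode is a function of $i+j$. Each anti-diagonal then carries a single mode, and the one-dimensional argument applies. Other geometries occur, for instance switching from pass to pass in repetitive processes [9]. They can behave differently: in numerical analysis, an interface between stable difference schemes is a known source of instability [10].

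The form of the functional is a second restriction. Block-diagonal Lyapunov matrices are not necessary for the stability of a single Roesser system [11]. For one-dimensional switched systems, converse Lyapunov theorems under average dwell time are available [12]. To our knowledge, the exact cost of either restriction in terms of dwell time has not been determined.

In this paper, we show that one number measures both. Suppose that each subsystem amplifies energy by at most $\mu\alpha^t$ in $t$ steps, with $0<\alpha<1<\alpha\mu$, and put $\delta=\ln(1/\alpha)$.

1. When switches are counted along monotone paths and the chatter bound is unrestricted, the worst-case average dwell time is the number $\tau^*(\alpha,\mu)$ given by the entropy equation above. The upper and lower bounds agree exactly, and the extremal system has no delays or uncertainties (Theorem 1).
2. For $\mu\le4$, the extremal system needs no dwell time in the setting of [3]. Nevertheless, the optimum over all separable functionals with constant $\beta$ and $\gamma$ is exactly $\tau^*$ (Theorem 2). This limits every refinement of [3] that keeps that form.
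3. Fix $\mu$ and let $\delta\to0$. In the worst case over uncertain systems, horizontal strips and square grids need size $(2+o(1))\delta^{-1}\ln\delta^{-1}$, and general tilings by rectangles need twice that (Theorem 3). Thus replacing $i+j$ by $j$ already costs a logarithmic factor.

Two tools are borrowed. The level function of Section 3.1 is a last-passage time [13], and the expansion in Lemma 3 is modelled on the Dyson–Phillips series [14, Section III.1]. All facts needed about them are proved here.

Section 2 sets up the problem, and Section 3 proves the three theorems. Section 4 gives numerical examples, and Section 5 concludes.

**Notations:** $Z_+$ denotes the nonnegative integers. A *site* is a point $p=(i,j)\in Z_+^2$, and $|p|=i+j$. We write $e_1=(1,0)$ and $e_2=(0,1)$. A *path* is a sequence of sites with steps $e_1$ or $e_2$, and its length is its number of steps. Norms are Euclidean or induced by Euclidean norms. The bracket $[\![S]\!]$ is $1$ if $S$ holds and $0$ otherwise. Finally, $\mathcal H(\nu)=-\nu\ln\nu-(1-\nu)\ln(1-\nu)$.

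## 2. Problem formulation and preliminaries

Let $\sigma:Z_+^2\to\{1,\dots,N\}$ be a map, called a *pattern*. We study the closed loop of [3] with $k=\sigma(i,j)$:

$$\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=(\hat A^k+B^k\Omega^kK^k)\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix}+\hat A_d^k\begin{bmatrix}x^h(i-d_h(i),j)\\x^v(i,j-d_v(j))\end{bmatrix}.\tag{1}$$

Here $\hat A^k=A^k+H^kF^k(i,j)E^k$ and $\hat A_d^k=A_d^k+H^kF^k(i,j)E_d^k$, with $\|F^k(i,j)\|\le1$. The diagonal fault matrices $\Omega^k$ have entries in given intervals. The delays lie in given ranges with upper bounds $d_{hH}$ and $d_{vH}$, which may be zero. A *realization* is an admissible choice of all uncertainties, faults and delays.

Collect the delayed states in
$$\xi^h(i,j)=\mathrm{col}\{x^h(i-r,j)\}_{r=0}^{d_{hH}},\qquad \xi^v(i,j)=\mathrm{col}\{x^v(i,j-r)\}_{r=0}^{d_{vH}},$$
and put $\xi=\mathrm{col}\{\xi^h,\xi^v\}$. Then (1) becomes

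$$\begin{bmatrix}\xi^h(p+e_1)\\\xi^v(p+e_2)\end{bmatrix}=\mathcal A_{\sigma(p)}(p)\,\xi(p),\tag{2}$$

where the matrices $\mathcal A_k(p)$ depend on the realization but not on the pattern.

Let $\xi_t=\mathrm{col}\{\xi(p):|p|=t\}$. As in [3], the boundary data $\xi^h(0,j)$ and $\xi^v(i,0)$ vanish beyond some anti-diagonal $z$. For $t\ge z$ we therefore have $\xi_{t+1}=G_t\xi_t$, where $G_t$ applies (2) at every site with $|p|=t$ and puts zero in the two boundary components. Write
$$\Phi_\sigma(t,s)=G_{t-1}\cdots G_s,$$
and write $\Phi_k(t,s)$ for this operator when $\sigma\equiv k$.

**Definition 1** Let $0<\alpha<1<\mu$. A family $\Sigma$ of subsystems belongs to $\mathcal E(\alpha,\mu)$ if

$$\|\Phi_k(t,s)\|^2\le\mu\alpha^{t-s}\tag{3}$$

for all modes $k$, all $t>s\ge0$ and all realizations. The dimension, the number of modes and the delay bounds are arbitrary.

Every finite family of uniformly exponentially stable subsystems belongs to some such class. No Lyapunov functional is assumed.

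**Definition 2** The growth exponent of $\Sigma$ under $\sigma$ is
$$\lambda(\Sigma,\sigma)=\limsup_{L\to\infty}\frac1L\ln\sup\|\Phi_\sigma(z+L,z)\|^2,$$
where the supremum is over $z\ge0$ and all realizations. The system is *exponentially stable* if $\lambda(\Sigma,\sigma)<0$.

Whenever instability is asserted below, we exhibit an exponentially growing solution with a single nonzero boundary value. Those assertions therefore do not depend on the uniformity in Definition 2.

**Definition 3** A step $p\to q$ is a *switch* if $\sigma(p)\ne\sigma(q)$. A pattern has *average dwell time* $\tau\ge1$ if there is a finite *chatter bound* $N_0$ such that every path of length $L$ contains at most $N_0+L/\tau$ switches.

**Remark 1** If $\sigma$ depends only on $i+j$, this is the average dwell time of [3]. Multiplying the bounds (3) between consecutive switches then gives the classical estimate

$$\lambda(\Sigma,\sigma)\le\ln\alpha+\frac{\ln\mu}{\tau}.\tag{4}$$

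For general patterns, it is not enough to count switches along rows, columns and anti-diagonals. Example 2 shows this.

**Definition 4** A *separable certificate* with rate $\beta\in(0,1)$ and jump factor $\gamma\ge1$ consists of functions $V_k^h(\xi^h)$ and $V_k^v(\xi^v)$, each bounded above and below by positive multiples of the squared norm, such that

$$V_k^h(\zeta^h)+V_k^v(\zeta^v)\le\beta\left[V_k^h(\xi^h)+V_k^v(\xi^v)\right]\quad\text{whenever }\zeta=\mathcal A_k(p)\xi,\tag{5}$$

$$V_k^h\le\gamma V_l^h,\qquad V_k^v\le\gamma V_l^v.\tag{6}$$

These are required for all $k,l,p,\xi$ and all realizations. The *certified dwell time* is $\ln\gamma/\ln(1/\beta)$.

**Remark 2** The functional (40) of [3] is a separable certificate: (5) is inequality (32) there, and (6) follows from condition (39) there. Our $\beta,\gamma$ are called $\alpha,\mu$ in [3]. Definition 4 also admits longer windows, augmented or partitioned functionals and nonquadratic terms. It does not matter how (5) is verified.

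Throughout the paper, put
$$\delta=\ln(1/\alpha),\qquad\rho=\sqrt\alpha,\qquad\kappa=\sqrt\mu-1,\qquad\theta=\frac{\kappa}{1+\kappa}=1-\mu^{-1/2},$$
and define

$$g(\nu)=\begin{cases}2\mathcal H(\nu)+2\nu\ln\kappa,&0\le\nu\le\theta,\\ \ln\mu,&\nu\ge\theta.\end{cases}\tag{7}$$

**Lemma 1** The function $g$ increases continuously and strictly from $0$ to $\ln\mu$ on $[0,\theta]$. For $\nu>0$,

$$g(\nu)=\min_{0<w\le1}\left[2\ln(1+\kappa w)-2\nu\ln w\right].\tag{8}$$

If $\alpha\mu>1$, there is a unique $\nu^*\in(0,\theta)$ with $g(\nu^*)=\delta$. For fixed $\mu$, the number $\tau^*(\alpha,\mu):=1/\nu^*$ satisfies

$$\tau^*(\alpha,\mu)=(2+o(1))\,\delta^{-1}\ln\delta^{-1}\qquad(\delta\to0).\tag{9}$$

**Proof** On $(0,\theta)$ we have $g'(\nu)=2\ln(\kappa(1-\nu)/\nu)>0$. Also $\mathcal H(\theta)+\theta\ln\kappa=\ln(1+\kappa)$, so the two expressions in (7) agree at $\theta$.

The derivative of the bracket in (8) with respect to $\ln w$ is $2\kappa w/(1+\kappa w)-2\nu$. Hence the minimum is at $w=\nu/(\kappa(1-\nu))$ if $\nu\le\theta$, and at $w=1$ otherwise. Substitution gives (7).

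If $\alpha\mu>1$, then $0<\delta<\ln\mu$, which gives $\nu^*$. Finally, $g(\nu)=2\nu\ln(1/\nu)+O(\nu)$ as $\nu\to0$, and (9) follows. ∎

## 3. Main results

### 3.1 Stability analysis

Fix a pattern, a realization and an initial anti-diagonal $z$. For $|p|\ge z$, define the *level* $\ell(p)$ as the largest number of switches on a path from anti-diagonal $z$ to $p$. Then $\ell=0$ on anti-diagonal $z$, and every step $p\to q$ satisfies

$$\ell(q)\ge\ell(p)+[\![\sigma(p)\ne\sigma(q)]\!].\tag{10}$$

Under Definition 3, we also have $\ell(p)\le N_0+(|p|-z)/\tau$.

Attach the component $\xi^h(q)$ to the step $q-e_1\to q$, and the component $\xi^v(q)$ to the step $q-e_2\to q$. The two boundary components of $\xi_t$ are attached to no step, and they vanish on the range of $G_{t-1}$. For $t>z$, let $\Pi_t$ be the projection onto those components of $\xi_t$ whose steps leave $\ell$ unchanged.

**Lemma 2** Let $\Sigma\in\mathcal E(\alpha,\mu)$ and $z\le s<t$. The operator
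$$\Psi(t,s)=G_{t-1}\Pi_{t-1}G_{t-2}\cdots\Pi_{s+1}G_s$$
satisfies $\|\Psi(t,s)\|^2\le\mu\alpha^{t-s}$.

**Proof** Partition the sites into *cells* according to the pair $(\ell(p),\sigma(p))$. Take sites $p,p'$ with $|p|=s$ and $|p'|=t-1$. Consider the block of $\Psi(t,s)$ that maps $\xi(p)$ to the component attached to a step leaving $p'$. It is a sum over those paths from $p$ to $p'$ on which $\ell$ is constant. Each term is a product of blocks of the matrices in (2) along the path.

By (10), the mode is constant on such a path. Hence the block vanishes if $p$ and $p'$ lie in different cells.

Suppose that they lie in the same cell, with mode $k$. Since $\ell$ is nondecreasing along paths, *every* path from $p$ to $p'$ has constant level, and therefore constant mode $k$. The block then equals the corresponding block of $\Phi_k(t,s)$.

Consequently
$$\Psi(t,s)=\sum_C R_C\,\Phi_{k(C)}(t,s)\,Q_C.$$
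Here $k(C)$ is the mode of the cell $C$, $Q_C$ projects onto the sites in $C$, and $R_C$ projects onto the components whose steps start in $C$. The $Q_C$ are mutually orthogonal, and so are the $R_C$. By (3),
$$\|\Psi(t,s)\xi\|^2\le\mu\alpha^{t-s}\sum_C\|Q_C\xi\|^2=\mu\alpha^{t-s}\|\xi\|^2.\qquad∎$$

**Lemma 3** Let $\Sigma\in\mathcal E(\alpha,\mu)$, and let $\sigma$ have average dwell time $\tau$ with chatter bound $N_0$. For all $0<w\le1$, all $D>z$ and all realizations,

$$\|\Phi_\sigma(D,z)\|^2\le\mu\,w^{-2N_0}\left[\alpha(1+\kappa w)^2w^{-2/\tau}\right]^{D-z}.\tag{11}$$

In particular, $\lambda(\Sigma,\sigma)\le\ln\alpha+g(1/\tau)$.

**Proof** Let $W_t$ multiply each $\xi(p)$ with $|p|=t$ by $w^{\ell(p)}$. Let $\Gamma_t$ multiply the component attached to $p\to q$ by $w^{\ell(q)-\ell(p)}$, and the two boundary components by zero. Then $W_z=I$ and $W_{t+1}G_t=\Gamma_{t+1}G_tW_t$, so

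$$W_D\Phi_\sigma(D,z)=\Gamma_DG_{D-1}\Gamma_{D-1}\cdots\Gamma_{z+1}G_z.\tag{12}$$

The diagonal entries of $\Gamma_t$ equal $1$ on the range of $\Pi_t$ and lie in $[0,w]$ elsewhere. Hence

$$\Gamma_t=(1-w)\Pi_t+w\Delta_t,\qquad\|\Delta_t\|\le1.\tag{13}$$

Substitute (13) for $\Gamma_{z+1},\dots,\Gamma_{D-1}$ in (12) and expand. A term containing $r$ factors $\Delta_t$ has coefficient $w^r(1-w)^{D-z-1-r}$. Those factors split it into $r+1$ operators of the form $\Psi$, whose time lengths add up to $D-z$. By Lemma 2 and $\|\Gamma_D\|\le1$, the product has norm at most $\mu^{(r+1)/2}\rho^{D-z}$. The binomial theorem gives
$$\|W_D\Phi_\sigma(D,z)\|\le\sqrt\mu\,\rho^{D-z}\left(1-w+w\sqrt\mu\right)^{D-z-1}\le\sqrt\mu\,\left[\rho(1+\kappa w)\right]^{D-z}.$$
Since $\|W_D^{-1}\|\le w^{-N_0-(D-z)/\tau}$, this proves (11). Minimizing over $w$ with (8) gives the last assertion. ∎

**Remark 3** The convex combination (13) is what makes the estimate exact. Splitting $\Gamma_t$ into $\Pi_t$ and a remainder of norm at most $w$ would give $\sqrt\mu$ in place of $\kappa=\sqrt\mu-1$.

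### 3.2 The extremal pair and the exact threshold

Let $x^h=(h_1,h_2)$ and $x^v=(v_1,v_2)$. Define $\Sigma_0$ by

$$A^1=\rho\begin{bmatrix}1&0&\sqrt\kappa&0\\0&0&0&0\\0&0&0&0\\\sqrt\kappa&0&\kappa&0\end{bmatrix},\qquad A^2=\rho\begin{bmatrix}0&0&0&0\\0&1&0&\sqrt\kappa\\0&\sqrt\kappa&0&\kappa\\0&0&0&0\end{bmatrix},\tag{14}$$

with all other matrices in (1) equal to zero and with no delays.

At a site $p$ of mode $k$, put $y(p)=h_k(p)+\sqrt\kappa\,v_k(p)$. The only outputs of that site that can be nonzero are
$$h_k(p+e_1)=\rho\,y(p),\qquad v_{3-k}(p+e_2)=\rho\sqrt\kappa\,y(p).$$
Thus, beyond the support of the boundary data,

$$y(p)=\rho\,[\![\sigma(p-e_1)=\sigma(p)]\!]\,y(p-e_1)+\rho\kappa\,[\![\sigma(p-e_2)\ne\sigma(p)]\!]\,y(p-e_2),\tag{15}$$

where terms outside the quadrant are omitted. The signal moves right when the mode stays the same, and moves up when it changes.

**Lemma 4** The pair $\Sigma_0$ has the following properties.

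**(i)** It belongs to $\mathcal E(\alpha,\mu)$.

**(ii)** If $\mu\le4$, then $\|\Phi_\sigma(t,s)\|^2\le\mu\alpha^{t-s}$ for every pattern that depends only on $i+j$.

**(iii)** For every integer $a\ge1$ and every even $b\ge2$, there is a pattern with average dwell time $(a+b)/b$ and chatter bound $2b$ that has a solution with

$$\limsup_{t\to\infty}\frac1t\ln\|\xi_t\|^2\ge\ln\alpha+\frac{2}{a+b}\left[b\ln\kappa+\ln\binom{a+b-2}{b-1}\right].\tag{16}$$

**Proof** Let $y_t=\mathrm{col}\{y(p):|p|=t\}$. The formulas above give

$$\|y_t\|\le\sqrt{1+\kappa}\,\|\xi_t\|,\qquad\|G_t\xi_t\|=\rho\sqrt{1+\kappa}\,\|y_t\|.\tag{17}$$

Suppose that $\sigma$ depends only on $i+j$. Between two consecutive anti-diagonals, exactly one of the two terms in (15) is active. Hence $y_{t+1}$ is a shifted copy of $y_t$, multiplied by $\rho$ if there is no switch and by $\rho\kappa$ if there is one. If $\sigma$ is constant, or if $\kappa\le1$, then (17) gives
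$$\|\Phi_\sigma(t,s)\|^2\le(1+\kappa)^2\alpha^{t-s}=\mu\alpha^{t-s}.$$
This proves (i) and (ii).

For (iii), consider the blocks
$$\mathcal B_n=[na,(n+1)a)\times[nb,(n+1)b),\qquad n\ge0.$$
Set $\sigma(i,j)=1$ if $(i,j)$ lies in a block and $j$ is even. Set $\sigma(i,j)=2$ otherwise.

Each block contains $b/2$ horizontal segments of mode 1. Every switch enters or leaves such a segment, and a path enters and leaves each segment at most once. So each block that a path meets accounts for at most $b$ switches. A path that meets $\mathcal B_n$ and $\mathcal B_{n'}$, with $n'>n$, has length at least $(n'-n-1)(a+b)$. A path of length $L$ therefore meets at most $2+L/(a+b)$ blocks and contains at most $2b+Lb/(a+b)$ switches.

Take $h_1(0,0)=1$ and all other boundary data zero. Then $y(0,0)=1$, and all terms in (15) are nonnegative. Inside a block, horizontal steps keep the mode and vertical steps change it. Hence all $\binom{a+b-2}{b-1}$ paths from the lower left corner of $\mathcal B_n$ to its upper right corner contribute to (15).

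The top row of a block is odd. From the upper right corner, a step to the right therefore stays in mode 2. A further step up reaches the lower left corner of $\mathcal B_{n+1}$, which has mode 1. It follows that
$$y\big((n+1)a,(n+1)b\big)\ge\rho^{a+b}\kappa^b\binom{a+b-2}{b-1}\,y(na,nb).$$
Iterating this inequality and using (17) gives (16). ∎

**Theorem 1** Let $0<\alpha<1<\mu$ and $\tau\ge1$. Then

$$\sup_{\Sigma,\sigma}\lambda(\Sigma,\sigma)=\ln\alpha+g(1/\tau),\tag{18}$$

where $\Sigma$ ranges over $\mathcal E(\alpha,\mu)$ and $\sigma$ over the patterns with average dwell time $\tau$ and any finite chatter bound. The supremum is unchanged if $\Sigma$ is fixed to be $\Sigma_0$.

In particular, suppose that $\alpha\mu>1$.

**(i)** If $\tau>\tau^*(\alpha,\mu)$, every family in $\mathcal E(\alpha,\mu)$ is exponentially stable under every pattern with average dwell time $\tau$.

**(ii)** If $1\le\tau<\tau^*(\alpha,\mu)$, then $\Sigma_0$ has an exponentially growing solution under some pattern with average dwell time $\tau$.

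**Proof** Lemma 3 gives the upper bound in (18). For the lower bound, let $\nu=\min\{1/\tau,\theta\}$. In Lemma 4(iii), take $a=\lceil b(1-\nu)/\nu\rceil$. Then $b/(a+b)\le\nu\le1/\tau$, so the pattern has average dwell time $\tau$.

As $b\to\infty$ through even values, $b/(a+b)\to\nu$. By Stirling's formula, the right side of (16) tends to
$$\ln\alpha+2\nu\ln\kappa+2\mathcal H(\nu)=\ln\alpha+g(1/\tau).$$
This proves (18). By Lemma 1, this quantity is negative for $\tau>\tau^*$ and positive for $\tau<\tau^*$. This gives (i) and (ii). ∎

**Remark 4** The logarithm in (9) does not require large chatter bounds. With $b=2$, the chatter bound is $4$ and $\tau=(a+2)/2$. The right side of (16) is then $\ln\alpha+(1+o(1))\tau^{-1}\ln\tau$ as $\tau\to\infty$, which already contradicts (4).

### 3.3 The limit of separable functionals

We now return to switching on $i+j$. A separable certificate controls all planar patterns at once, even when only anti-diagonal switching is of interest. The next lemma records this. It is the usual dwell time argument, with the level $\ell$ in place of the number of past switches.

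**Lemma 5** If $\Sigma$ has a separable certificate with constants $\beta,\gamma$, then every pattern with average dwell time $\tau$ satisfies
$$\lambda(\Sigma,\sigma)\le\ln\beta+\frac{\ln\gamma}{\tau}.$$

**Proof** For $t\ge z$, put
$$S_t=\sum_{|p|=t}\gamma^{-\ell(p)}\left[V^h_{\sigma(p)}(\xi^h(p))+V^v_{\sigma(p)}(\xi^v(p))\right].$$
For a horizontal step $p\to q$, (6) and (10) give $\gamma^{-\ell(q)}V^h_{\sigma(q)}\le\gamma^{-\ell(p)}V^h_{\sigma(p)}$. The same holds for $V^v$ on a vertical step. Group the terms of $S_{t+1}$ by the sites at which their steps start, and apply (5). This gives $S_{t+1}\le\beta S_t$. The claim follows from the quadratic bounds on the functions and from $\ell(p)\le N_0+(|p|-z)/\tau$. ∎

**Theorem 2** Let $0<\alpha<1$ and $1/\alpha<\mu\le4$. Regard $\Sigma_0$ as a system (1) with $A_d^k=0$ and any prescribed delay bounds. Then:

**(i)** $\Sigma_0$ is exponentially stable under every switching signal on $i+j$, with no dwell time restriction.

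**(ii)** The infimum of the certified dwell times over all separable certificates of $\Sigma_0$ equals $\tau^*(\alpha,\mu)$.

**Proof** Part (i) follows from Lemma 4(ii). Including delayed copies of the state in $\xi$ only changes the constant in front of the exponential.

For (ii), take any separable certificate and any $\tau$ with $1\le\tau<\tau^*$. Theorem 1(ii) supplies a growing solution under a pattern with average dwell time $\tau$. By Lemma 5, $\ln\beta+(\ln\gamma)/\tau>0$. Hence the certified dwell time exceeds $\tau$. Letting $\tau\uparrow\tau^*$ proves the lower bound.

For the upper bound, let $0<w<1$ and define
$$V_k^h=h_1^2+h_2^2,\qquad V_k^v=w^{-1}v_k^2+w\,v_{3-k}^2.$$
Condition (6) holds with $\gamma=w^{-2}$. The left side of (5) equals $\alpha(1+\kappa w)y^2$, and the Cauchy–Schwarz inequality gives
$$y^2=(h_k+\sqrt\kappa\,v_k)^2\le(1+\kappa w)(h_k^2+w^{-1}v_k^2).$$
So, when the delay bounds are zero, (5) holds with rate $\beta_w=\alpha(1+\kappa w)^2$.

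For general delay bounds, take $\beta>\beta_w$. Add
$$\varepsilon\sum_{r=1}^{d_{hH}}\beta^{r-1}\|x^h(i-r,j)\|^2$$
to both functions $V_k^h$, and add the analogous vertical sum to both functions $V_k^v$. This preserves (6). The new terms increase the left side of (5), relative to the right side, by at most $\varepsilon\|x(i,j)\|^2$. The original functions satisfy $V_k^h+V_k^v\ge w\|x\|^2$, so this increase is absorbed when $0<\varepsilon\le(\beta-\beta_w)w$.

Now let $w<1$ be the minimizer in (8) for $\nu=\nu^*$. Then
$$\ln(1/\beta_w)=\delta-2\ln(1+\kappa w)=2\nu^*\ln(1/w)=\nu^*\ln\gamma>0.$$
As $\beta\downarrow\beta_w$, the certified dwell time tends to $1/\nu^*=\tau^*$. ∎

**Remark 5** Letting $w\to0$ in the proof shows that each subsystem of $\Sigma_0$ has quadratic separable functionals with rate arbitrarily close to its true rate $\alpha$. The loss in Theorem 2 therefore comes from comparing the modes, and is distinct from the single-system conservatism in [11]. By (9), even its ratio to the elementary bound $\delta^{-1}\ln\mu$ from (4) is unbounded as $\alpha\to1$.

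### 3.4 Strips, grids and tilings

The patterns in Lemma 4 contain thin rows. We now show that the logarithm persists when all regions are large. For an integer $m\ge2$, consider three classes of patterns.

- **Strips:** $\sigma$ is constant on each set $\{(i,j):nm\le j<(n+1)m\}$.
- **Grids:** $\sigma$ is constant on each square $[nm,(n+1)m)\times[n'm,(n'+1)m)$.
- **Tilings:** for some partition of the integer lattice into rectangles with at least $m$ sites along each side, $\sigma$ is constant on the part of each rectangle that lies in $Z_+^2$.

The *critical size* of a class is the least $m_0$ such that, for every $m\ge m_0$, all families in $\mathcal E(\alpha,\mu)$ are exponentially stable under all patterns of that class with size $m$.

**Theorem 3** Fix $\mu>1$ and let $\delta\to0$. The critical sizes for strips and for grids are $(2+o(1))\delta^{-1}\ln\delta^{-1}$. The critical size for tilings is $(4+o(1))\delta^{-1}\ln\delta^{-1}$. The lower bounds hold for a two-mode family with six states, no delays and one $2\times2$ norm-bounded uncertainty.

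**Proof** *Upper bounds.* Every strip pattern is a grid pattern. A path of length $L$ crosses at most $2+L/m$ grid lines, so grid patterns have average dwell time $m$.

For a tiling, each rectangle met by a path contains an $m\times m$ square that meets the path. These squares are disjoint. They lie in the set of lattice points within maximum-norm distance $m-1$ of the path, which has at most $(2m-1)^2+L(2m-1)$ points. The path therefore meets at most $4+2L/m$ rectangles. It never returns to a rectangle it has left, so the pattern has average dwell time $m/2$. The upper bounds now follow from Theorem 1(i) and (9).

*The family.* Let $x^h=(c^h,s_1^h,s_2^h)$ and $x^v=(c^v,s_1^v,s_2^v)$. At a site $p$ of mode $k$, put
$$u(p)=\begin{bmatrix}c^h(p)+\sqrt\kappa\,s_k^v(p)\\c^v(p)+\sqrt\kappa\,s_k^h(p)\end{bmatrix},\qquad y(p)=F(p)u(p),\qquad\|F(p)\|\le1.$$
The outputs are
$$\begin{aligned}c^h(p+e_1)&=\rho\,y_1(p),&\quad s^v_{3-k}(p+e_2)&=\rho\sqrt\kappa\,y_1(p),\\ c^v(p+e_2)&=\rho\,y_2(p),&\quad s^h_{3-k}(p+e_1)&=\rho\sqrt\kappa\,y_2(p),\end{aligned}$$
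and the remaining outputs are zero. This is (1) with $\hat A^k=H^kF(p)E^k$. Beyond the boundary data,

$$\begin{aligned}u_1(p)&=\rho\,y_1(p-e_1)+\rho\kappa\,[\![\sigma(p-e_2)\ne\sigma(p)]\!]\,y_1(p-e_2),\\u_2(p)&=\rho\,y_2(p-e_2)+\rho\kappa\,[\![\sigma(p-e_1)\ne\sigma(p)]\!]\,y_2(p-e_1).\end{aligned}\tag{19}$$

Both relations in (17) hold for this family as well. Under a constant mode, (19) shows that the norm of $y$ on successive anti-diagonals is multiplied by at most $\rho$. Hence the family belongs to $\mathcal E(\alpha,\mu)$.

In both constructions below, $a,b\ge2$ are integers and $p_n=(na,(n+1)b-1)$. We choose sites $q_n$, take $F=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ at all $p_n$ and $q_n$, and take $F=I$ elsewhere. The only nonzero boundary value is $c^v(0,0)=1$. All signals are then nonnegative, and $y_1(p_0)\ge\rho^{b-1}$. The paths used below have $F=I$ at all their interior sites.

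*Lower bound for strips and grids.* Let
$$\sigma(i,j)=1+(\lfloor j/b\rfloor\bmod2),\qquad q_n=((n+1)a,(n+1)b).$$
There are $a+1$ paths from $p_n$ to $q_n$. Each has a single vertical step, which is a switch. By (19),
$$y_2(q_n)=u_1(q_n)\ge(a+1)\kappa\rho^{a+1}y_1(p_n).$$
The vertical path from $q_n$ to $p_{n+1}$ gives $y_1(p_{n+1})=u_2(p_{n+1})\ge\rho^{b-1}y_2(q_n)$. The solution therefore has growth exponent at least
$$\ln\alpha+\frac{2\ln(\kappa a)}{a+b}.$$
With $b=m$ and $a=\lceil m/\ln m\rceil$, this is $-\delta+(2+o(1))m^{-1}\ln m$ as $m\to\infty$.

*Lower bound for tilings.* Let $\sigma(i,j)=1$ if $\lfloor j/b\rfloor\le\lfloor i/a\rfloor$, and $\sigma(i,j)=2$ otherwise. Put $q_n=((n+1)a-1,(n+1)b)$.

There are $a$ paths from $p_n$ to $q_n$, and the single vertical step of each is a switch. There are $b$ paths from $q_n$ to $p_{n+1}$, and the single horizontal step of each is a switch. Hence
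$$y_2(q_n)\ge a\kappa\rho^ay_1(p_n),\qquad y_1(p_{n+1})\ge b\kappa\rho^by_2(q_n).$$
The solution has growth exponent at least
$$\ln\alpha+\frac{2\ln(\kappa^2ab)}{a+b}.$$
With $a=m$ and $b=\lceil m/\ln m\rceil$, this is $-\delta+(4+o(1))m^{-1}\ln m$. The pattern is a tiling by $m\times m$ squares: cut the column $nm\le i<(n+1)m$ at the heights congruent to $(n+1)b$ modulo $m$.

Finally, let $C=2$ in the first construction and $C=4$ in the second. For fixed $\varepsilon\in(0,C)$, take $m=\lfloor(C-\varepsilon)\delta^{-1}\ln\delta^{-1}\rfloor$. The growth exponent is then positive for all sufficiently small $\delta$. ∎

## 4. Numerical examples

**Example 1** Take $\mu=4$, so that the nonzero entries in (14) all equal $\sqrt\alpha$. The equation for $\tau^*$ becomes $2\mathcal H(1/\tau^*)=\delta$. The following rounded values refer to $\Sigma_0$.

| $\alpha$ | Dwell time needed for switching on $i+j$ | Classical bound $\delta^{-1}\ln4$ | Planar threshold and best separable certificate $\tau^*$ |
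|---|---|---|---|
| $0.85$ | none | $8.53$ | $63.2$ |
| $0.99$ | none | $137.9$ | $1676$ |

For $\alpha=0.85$, take $a=490$ and $b=10$ in Lemma 4. The pattern has average dwell time $50$. From one block to the next, $y^2$ is multiplied by at least $0.85^{500}\binom{498}{9}^2>100$. By Lemma 5, no separable certificate can certify a dwell time of $50$ or less for this pair.

**Example 2** This example shows why Definition 3 counts switches along all paths. Let $x^h$ and $x^v$ be scalar, let $d_h=d_v=1$, and take
$$A^1=\begin{bmatrix}5/11&1.1\\0&0\end{bmatrix},\qquad A^2=\begin{bmatrix}0&0\\1.1&5/11\end{bmatrix}.$$
Set $A_d^k,B^k,H^k,E^k,E_d^k$ to zero, and take any fault intervals of positive length.

In the notation of [3, Theorem 2], choose $\alpha=0.95$, $Z=I$, $\Upsilon^k=0$, $\bar M_h^k=\bar M_v^k=0$, $\bar W_1^k=2I$, $\bar Q_1^k=0.01I$ and $\bar X_h^k=\bar X_v^k=0.005I$, together with
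$$\bar P^1=\mathrm{diag}\{1/3,\,1.95\},\qquad\bar P^2=\mathrm{diag}\{1.95,\,1/3\}.$$
Conditions (53) and (54) of [3] hold. By Schur complements, condition (52) there reduces to
$$0.01475I+\tfrac12(A^k-I)^T(A^k-I)+(A^k)^T(2I-\bar P^k)^{-1}A^k<0.95\,\bar P^k.$$
For $k=1$, the last two terms on the left add up to $\mathrm{diag}\{3/11,\,1.831\}$, so the inequality holds. The case $k=2$ is symmetric. The jump factor is $5.85$, so that theorem certifies every average dwell time above $34.5$ for switching on $i+j$.

Now let $\sigma(i,j)=1$ for $i\le j$ and $\sigma(i,j)=2$ for $i>j$. Every row, column and anti-diagonal contains at most one change of mode. Yet the boundary value $x^v(0,0)=1$ gives $x^v(n,n)=1.1^{2n}$. The path that follows the interface switches at every step.

## 5. Conclusions

For subsystems satisfying (3) with $\alpha\mu>1$, the worst-case average dwell time over planar patterns with unrestricted chatter bound is exactly $\tau^*(\alpha,\mu)$. When $\mu\le4$, the same number is the best that separable certificates can achieve on an explicit pair that is stable under all switching on $i+j$. A method that does better on this pair must leave the class in Definition 4, for example by coupling different rows and columns in one functional. For fixed $\mu$ and $\alpha\to1$, strips, grids and tilings obey the same logarithmic law, with constants $2$, $2$ and $4$.

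Two questions are not settled here: the exact threshold for a prescribed chatter bound, and whether the constants in Theorem 3 can be reached in fixed dimension without uncertainty.
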